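# The Second Critical Learning Rate of RMSProp

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a positive-definite quadratic loss, the minimizer loses stability under RMSProp at a critical learning rate $h_*$, and period-two orbits appear. We ask how much further the learning rate must be raised before any other long-time behavior is possible. When the memory decay $\beta$ exceeds an absolute constant $\beta_0<1$, the answer is exactly
$$h_{**}=\Big(\frac{1+\beta}{2\beta}\Big)^2h_* .$$
Below $h_{**}$, every trajectory converges to the minimizer or to a single period-two orbit, whatever the Hessian, dimension, and initial state. Above $h_{**}$, and for every $\beta$, we construct Hessians with attracting invariant circles. The constant $\beta_0$ comes from a compactness argument and is not computed. For all $\beta\ge0.54$, we prove the same global convergence below $\sqrt{h_*h_{**}}$.

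**Keywords.** RMSProp, global convergence, period-two orbits, storage functions, Neimark–Sacker bifurcations.

## 1. Introduction

Suppose that we wish to minimize $L(x)=\frac12x^\top Ax$ on $\mathbb R^d$, where $A$ is symmetric and positive definite. Gradient descent is linear on this problem, and the spectrum of $A$ determines its behavior. RMSProp divides each component of the gradient by a running root mean square of that component, plus a constant $\epsilon>0$. The running average has decay rate $\beta$. This division makes the iteration nonlinear and gives it a memory.

Dimitrieski et al. [2] show that all trajectories converge to the minimizer when the learning rate $h$ is less than
$$h_*=\frac{2\epsilon}{\lambda_{\max}(A)} .$$
Loh, Mireles-James, Xu, and Tao [1] treat $h>h_*$. They prove that trajectories remain bounded and that period-two orbits exist. For generic $A$, they show that one such orbit is locally attracting when $h$ is close to $h_*$. At larger learning rates, their computations reveal invariant circles, tori, and chaos. In their main example, $\beta=0.98$ and the first circle appears near $3.26\,h_*$.

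These results leave open whether more complicated motion can be present immediately above $h_*$. It might occur far from the attracting orbit, or for Hessians with many nearly equal eigenvalues. We therefore ask for the first learning rate at which anything other than period two can happen.

Our main result is that, for $\beta$ close enough to one, *every trajectory converges to the minimizer or to a period-two orbit as long as*
$$h<h_{**}:=\Big(\frac{1+\beta}{2\beta}\Big)^2h_*,$$
*and this constant is optimal in every dimension $d\ge2$.* The required closeness of $\beta$ to one is independent of $A$ and $d$.

The optimality statement holds for every $\beta\in(0,1)$. We also give an elementary proof of convergence for $h<\frac{1+\beta}{2\beta}h_*$, valid for all $\beta\ge0.54$. At $\beta=0.98$, for instance, no Hessian admits other recurrent motion below $1.0102\,h_*$. On the other hand, suitable $3\times3$ Hessians have attracting invariant circles below $1.0206\,h_*$.

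Section 2 reviews earlier work, and Section 3 introduces coordinates in which period-two orbits are fixed points. We prove global convergence in Section 4 (Theorem 4.8) and construct the circles in Section 5 (Theorem 5.3). Appendix A proves a general convergence criterion.

## 2. Related work and motivation

### 2.1 Oscillations of adaptive methods

The closest work is [1], whose only global conclusion about trajectories above $h_*$ is boundedness, and whose invariant circles are numerical. Two-cycles of adaptive methods were studied earlier by Bock and Weiß [3] and by Ma, Wu, and E [4]. Cohen et al. [5] give a heuristic description of the averaged oscillation. Fong and Yang [6] prove that the preconditioned curvature along the gradient repeatedly returns toward its threshold. That statement does not identify the limit set.

### 2.2 Convergence to two-cycles

Chen and Bruna [7] prove convergence of gradient descent to two-cycles in low-dimensional models. For momentum methods with saturating steps, Itin [8] finds numerically that a stable two-cycle can coexist with longer cycles and chaos. Local stability is therefore not enough to answer our question.

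Energies that force period at most two are classical for symmetric networks updated in parallel; see Goles and Olivos [9] and Marcus and Westervelt [10]. RMSProp without memory has an energy of this kind. The difficulty here is to find how much of that structure survives the memory.

### 2.3 Storage functions

We separate the iteration into a linear part and $d$ identical scalar nonlinearities, and seek a storage function for the latter in the sense of Willems [11]. Testing the equations against a filtered signal is the multiplier idea of Zames and Falb [12], used in optimization by Lessard, Recht, and Packard [13]. To obtain a single limit, we adapt the Łojasiewicz argument of Absil, Mahony, and Andrews [14].

## 3. RMSProp in alternating coordinates

Products, quotients, and scalar functions of vectors act componentwise. We assume $h,\epsilon>0$ and $0<\beta<1$.

### 3.1 The map

We study the epsilon-outside iteration on $\mathbb R^d\times\mathbb R^d_{\ge0}$,
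$$v_{n+1}=\beta v_n+(1-\beta)(Ax_n)^2,\qquad x_{n+1}=x_n-\frac{hAx_n}{\sqrt{v_{n+1}}+\epsilon}. \tag{1}$$

**Theorem 3.1 (Boundedness; [2, Theorem 1], [1, Theorem 4.13]).** *If $h<h_*$, every orbit of (1) converges to the origin. If $h\ge h_*$, every orbit enters a compact forward-invariant set.*

### 3.2 Alternating coordinates

We use the parameters
$$\rho=\frac h{h_*},\qquad \delta=1-\beta,\qquad \tau=\frac\beta\delta,\qquad \mu=\frac{1-\beta}{1+\beta},\qquad \rho_{**}=\frac{h_{**}}{h_*}=\frac1{(1-\mu)^2},$$
and the functions
$$P(w)=\frac1{1+w},\qquad \theta(w)=\frac w{1+w}=1-P(w),\qquad f(y)=|y|-\log(1+|y|).$$
The solution of $\theta(w)=\mu$ is $w_*=1/(2\tau)$.

Set $M=hA/\epsilon$, so that $\lambda_{\max}(M)=2\rho$. In the variables $g_n=(-1)^nAx_n/\epsilon$ and $w_n=\sqrt{v_{n+1}}/\epsilon$, iteration (1) becomes
$$g_{n+1}+g_n=Mu_n,\qquad u_n=P(w_n)g_n,\qquad w_{n+1}^2=\beta w_n^2+\delta g_{n+1}^2. \tag{2}$$
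The initial states of (1) correspond exactly to the pairs with $w_0\ge\sqrt\delta\,|g_0|$. If an orbit of (2) converges, then $(-1)^nx_n$ and $v_n$ converge. The orbit of (1) then tends to the origin or to one period-two orbit.

## 4. Global convergence below the second threshold

Write $\|y\|_M^2=y^\top M^{-1}y$. The fixed points of (2) are the pairs $(y,|y|)$ for which $y$ is a critical point of
$$\Psi(y)=\sum_if(y_i)-\|y\|_M^2 .$$
This is a counterpart, in gradient coordinates, of the potential $\Phi_c$ of [1]. We evaluate $\Psi$ at a moving average of $g_n$ and add corrections that make it increase along orbits. We first state what the corrections must achieve, and then give two constructions.

### 4.1 Reduction to one coordinate

Fix $k>0$. A *state* is a triple of scalars $(w,y,e)$ with $w\ge0$. We write
$$g=y+e,\qquad s=w^2-y^2,\qquad P=P(w),\qquad\theta=\theta(w).$$
A *step* chooses any $g'\in\mathbb R$ and sets
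$$w'^2=\beta w^2+\delta g'^2,\qquad y'=\frac{ky+g'}{k+1},\qquad e'=g'-y'=k(y'-y). \tag{3}$$
A prime always denotes the value after a step. A state is *reachable* if it results from zero or more steps starting at a state with $y=0$ and $\delta e^2\le w^2$.

**Theorem 4.1 (Convergence criterion).** *Let $j=2$, or let $j=1$ and $k=\tau$. Suppose that a function $V$ on the reachable states satisfies, on each bounded set and for some $c,C>0$,*
$$V'-V+\frac{(e+e')^2}{4\rho}-Pge'\ \ge\ ce'^2, \tag{4}$$
$$|V-kf(y)|\le C\big(e^2+|s|^{3j/4}\big). \tag{5}$$
*Then every orbit of (2) converges, for every $d$ and every positive-definite $M$ with $\lambda_{\max}(M)=2\rho$.*

The proof is in Appendix A. The hypotheses involve neither the Hessian nor the dimension.

### 4.2 An explicit window

**Proposition 4.2 (First storage function).** *Let $\beta\ge0.54$ and $\rho<(1+\beta)/(2\beta)$. Then Theorem 4.1 applies with $k=\tau$, $j=1$, and*
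$$V=\tau f(w)-\frac\tau2(1-\theta^2)s+P(1-\rho P)e^2 .$$

*Proof.* Condition (5) follows from $|f(w)-f(y)|\le|s|/2$. Put $z=y'-y=\delta(g'-y)=e'/\tau$. From (3),
$$s'=\beta s+\tau z^2,\qquad w'^2-w^2=2yz+z^2/\delta-\delta s. \tag{6}$$
In particular, $s\ge0$ on reachable states. We also have
$$2f(w')-2f(w)=P(w'^2-w^2)-B,$$
where
$$B=2P\int_w^{w'}\theta(r)(r-w)\,dr\le P\max\{\theta,\theta'\}(w'-w)^2 .$$
Completing a square gives $(e+e')^2/(4\rho)-Pee'\ge P(1-\rho P)e^2$. Combining these formulas, $2/\tau$ times the left side of (4) is at least
$$\frac{P-\beta(2\rho-1)P'^2}{\delta}\,z^2+Es-B,\qquad E:=\delta\theta+\beta\theta'^2-\theta^2 .$$
Since $\beta(2\rho-1)<1$, it suffices to prove
$$B\le(P-P'^2)z^2/\delta+Es. \tag{7}$$

*Case 1: $w'\ge w$.* The triangle inequality and $|y|\le w$ give $w'\le w+\sqrt\delta\,|g'-y|$. Hence $B\le P\theta'z^2/\delta$. Now (7) follows from $P-P'^2-P\theta'=P'(P-P')\ge0$ and $E\ge\delta\theta P\ge0$.

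*Case 2: $w'<w$.* Let $q=\sqrt\beta$. Since $w=|(y,\sqrt s)|$ and $w'\ge|(y',q\sqrt s)|$, we have
$$B\le\theta P\big(z^2+(1-q)^2s\big).$$
Put $b=1-(1-q)\theta$. From $w'\ge qw$ we obtain $P'\le P/b$ and $\theta'\ge q\theta/b$. The assumption on $\beta$ gives $\delta+2(1-q)\le1$, so
$$(1-\delta\theta)b^2\ge1-\big(\delta+2(1-q)\big)\theta\ge P .$$
Thus $P-P'^2\ge\delta\theta P$. Finally,
$$E-(1-q)^2\theta P\ge\theta\Big[\delta+\frac{q^4\theta}{b^2}-\theta-(1-q)^2(1-\theta)\Big].$$
The bracket is convex in $\theta\in[0,1]$ and vanishes, together with its derivative, at $\theta=1$. It is therefore nonnegative, which proves (7). ∎

### 4.3 The sharp window

To reach $h_{**}$ we shorten the average. Throughout this subsection, $\mu$ is small, all implied constants are absolute, and $k=1/(4\mu)$. Then
$$y'=y+4\mu e',\qquad g'=y+(1+4\mu)e',\qquad 2k(w'^2-w^2)=\frac{g'^2-w^2}{1+\mu}. \tag{8}$$

**Lemma 4.3 (Bounds on reachable states).** *For small $\mu$, every reachable state satisfies $\delta g^2\le w^2$ and $y^2\le\frac75w^2$.*

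*Proof.* The first bound is immediate. The second follows by induction, since Cauchy–Schwarz gives
$$y'^2\le\frac1{(1+4\mu)^2}\Big(\frac7{5\beta}+\frac{16\mu^2}\delta\Big)w'^2=\Big(\frac75-\frac25\mu+O(\mu^2)\Big)w'^2 .\qquad∎$$

For $w>0$, put $t=y/w$ and $\sigma=1-t^2\in[-\frac25,1]$. Define
$$\ell=\tfrac34(1+2\theta+3\theta^2),\qquad m_-=2+3\theta-\ell\sigma,\qquad m_+=4+3\theta+\ell\sigma,\qquad\lambda=\tfrac18\sigma m_- .$$
Then
$$-0.34\le\lambda\le\tfrac3{16}. \tag{9}$$
The upper bound holds for all real $\sigma$, because $6\ell-(2+3\theta)^2=\frac12(1-3\theta)^2\ge0$.

Our storage function contains three constants $\nu=(\nu_1,\nu_2,\nu_3)$, to be chosen in Lemma 4.6. Let
$$\chi=\frac{w-w_*}{w+w_*},\qquad \alpha=\frac{3P^2}{8w}(1+\theta+\nu_1+\nu_2\chi),\qquad \Gamma=-\frac{1+\nu_3}8\,\theta P\sigma m_+\,ye,$$
and set
$$Z(w,y)=f(w)-\tfrac12Ps-\alpha s^2,\qquad V=kZ+\Gamma-\mu Pe^2. \tag{10}$$
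If $w=0$, then $y=e=0$, and we set $Z=\Gamma=V=0$. Differentiation at fixed $y$ gives, for bounded $\sigma$,
$$\partial_wZ=\tfrac12P^2s-4w\alpha s-s^2\partial_w\alpha=-4w\theta P\big(\lambda+O(|\nu|)\big). \tag{11}$$

Let $Q$ be the left side of (4) at $\rho=\rho_{**}$. Write
$$a=\frac{e+e'}2,\qquad b=\frac{e'-e}2,\qquad \hat a=\frac aw,\qquad \hat b=\frac bw .$$
We will show that $Q\ge\frac14Pb^2$. We first compute the limit of this inequality as $\mu\to0$, and then examine the one point where the limit is degenerate.

**Lemma 4.4 (Storage increments).** *We have*
$$Q=\big[(\theta-\mu)^2+\theta P\big]a^2+(1+2\mu)Pb^2+R, \tag{12}$$
*where*
$$R=\mu(P-P')e'^2+\frac k2\int_w^{w'}P(r)^2(r^2-y'^2)\,dr-k(\alpha's'^2-\alpha s^2)+\Gamma'-\Gamma . \tag{13}$$
*For bounded $(t,\hat a,\hat b)$, the quotient $\hat R=R/(\theta Pw^2)$ extends to a smooth function of the independent variables $t,\hat a,\hat b,\theta,\chi,\mu,\nu$, for $\theta\in[0,1]$, $\chi\in[-1,1]$, and $\mu$ near zero. It has the following properties.*

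1. *It is affine in $\nu$, and $\chi$ occurs only in the coefficient of $\nu_2$.*
2. *It vanishes, with its first derivatives in $(t,\hat a,\hat b)$, at $\sigma=\hat a=\hat b=0$.*
3. *At $\mu=0$ and $\nu=0$ it equals*
$$\hat R_0=\lambda\sigma-\lambda(\hat a+\hat b)^2+\tfrac14m_+t\sigma\hat a. \tag{14}$$

*Proof.* In $k(f(w)-\frac12Ps)$, change $y$ first and $w$ second. The first change contributes $Pye'+2\mu Pe'^2$, and the second contributes the integral in (13). Substituting $ee'=a^2-b^2$ and $e^2+e'^2=2(a^2+b^2)$ gives (12).

For smoothness, note that $\theta Pw^2=P^2w^3$ and
$$\frac{P(rw)}{P}=\frac1{P+r\theta},\qquad \theta(rw)=\frac{r\theta}{P+r\theta},\qquad \chi(rw)=\frac{r(1+\chi)-(1-\chi)}{r(1+\chi)+(1-\chi)} .$$
These expressions are smooth for $r$ near one. By (8), both $(w'-w)/w$ and $(y'-y)/w$ are $\mu$ times smooth functions, which cancels the factor $k$. Properties 1 and 2 hold for each term of (13).

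As $\mu\to0$, we have $k(w'-w)/w\to D/4$, where $D=2t(\hat a+\hat b)+(\hat a+\hat b)^2-\sigma$. Thus the value of $\theta Pw^2\hat R$ at $\mu=0$ is
$$\tfrac14wD\,\partial_wZ+4\alpha sye'-\tfrac14(1+\nu_3)\theta P\sigma m_+yb. \tag{15}$$
Using (11) and $m_++m_-=6(1+\theta)$ gives (14). ∎

**Lemma 4.5 (The limiting quadratic form).** *Regard*
$$\mathcal F=\big(1+\tfrac12\theta+2\theta^2-\lambda\big)\hat a^2+\tfrac14m_+t\,\sigma\hat a+\tfrac18m_-\sigma^2$$
*as a quadratic form in $(\hat a,\sigma)$ with variable coefficients. Its matrix is positive definite unless $\theta=\sigma=0$. At $\theta=0$ its determinant is $\frac{135}{1024}\sigma^2$.*

*Proof.* The first diagonal entry is at least $13/16$. Using $t^2=1-\sigma$, the determinant is $(D_0-D_1\sigma+D_2\sigma^2)/64$, where
$$\begin{aligned}D_0&=8\theta+35\theta^2+48\theta^3,\\ D_1&=19.5\,\theta+63\theta^2+46.5\,\theta^3+36\theta^4,\\ D_2&=\ell(12+12\theta-\ell)\ge(1+2\theta+3\theta^2)(8+6\theta).\end{aligned}$$
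This gives the value at $\theta=0$. For $0<\theta\le1$,
$$\begin{aligned}\tfrac12(5-\theta)D_0-D_1&=\theta\,(0.5+20.5\,\theta+56\theta^2-60\theta^3)>0,\\ (1+\theta)D_2-D_1&\ge8+10.5\,\theta-5\theta^2+7.5\,\theta^3-18\theta^4>0 .\end{aligned}$$
Since $\frac12(5-\theta)(1+\theta)\le4$, we obtain $D_1^2<4D_0D_2$. ∎

By (12), the inequality $Q\ge\frac14Pb^2$ follows, for $w>0$, from
$$\Big[1+\frac{(\theta-\mu)^2}{\theta P}\Big]\hat a^2+\frac3{4\theta}\hat b^2+\hat R\ge0. \tag{16}$$
Near the degenerate point, an error of order $\mu$ could destroy this inequality. We use $\nu$ to remove the three Taylor coefficients responsible.

**Lemma 4.6 (The degenerate point).** *There are a choice $\nu=\nu(\mu)=O(\mu)$ and an absolute constant $r_0>0$ such that (16) holds whenever $\mu,\theta,|\sigma|,|\hat a|,|\hat b|\le r_0$.*

*Proof.* Changing the signs of $y,e,e'$ together, we may assume $t=\sqrt{1-\sigma}$. Regard $S=\hat a^2+\hat R$ as a function of $(\hat a,\eta,\hat b)$, where
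$$\eta=\sigma+2(1-2\mu)\hat a .$$

*The coefficient of $\hat a^2$.* On the line $\eta=\hat b=0$ we have $e=e'=a$. To first order, (8) gives $w'-w=y'-y=4\mu a$, and hence $s'=s$. Thus only the integral in (13) contributes at second order. The mean of $r^2-y'^2$ over the interval of integration is, to first order, $s-4\mu wa=-2wa$. The integral term is therefore $-\theta Pa^2$ to second order. It follows that the coefficient of $\hat a^2$ in $S$ vanishes for all values of the parameters.

Taylor's theorem now gives
$$S=\hat a\,(\kappa_1\eta+\kappa_2\hat b+\kappa_3\hat a^2)+\mathcal H(\hat a^2,\eta,\hat b). \tag{17}$$
Here $\kappa=(\kappa_1,\kappa_2,\kappa_3)$ is smooth in $(\theta,\chi,\mu,\nu)$. The coefficients of the quadratic form $\mathcal H$ are continuous in all variables and parameters.

*The limit.* Take $\theta=\mu=0$ and $\nu=0$. Then $S=\mathcal F-\lambda(2\hat a\hat b+\hat b^2)$, so $\kappa_2=0$. Completing the square and using Lemma 4.5, we find near the origin
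$$\mathcal F=(1-\lambda)\Big(\frac\eta2+O(\sigma^2)\Big)^2+\frac{135\,\sigma^4}{1024(1-\lambda)}\ge c(\eta^2+\hat a^4).$$
Hence $\kappa_1=\kappa_3=0$. Scaling $(\hat a,\eta)$ to $(r\hat a,r^2\eta)$ and letting $r\to0$ shows that $\mathcal H(\cdot,\cdot,0)$ is positive definite at the origin. By continuity, when all variables and parameters other than $\chi$ are small,
$$\mathcal H\ge c(\hat a^4+\eta^2)-C\hat b^2, \tag{18}$$
uniformly in $\chi\in[-1,1]$.

*The choice of $\nu$.* At $\theta=\chi=\mu=0$, formula (15) and $w\partial_w\chi=\frac12(1-\chi^2)$ give
$$\partial_{\nu_1}S=\tfrac38(\eta-2\hat a)(\eta+2\hat b)+\text{higher-order terms},$$
$$\partial_{\nu_2}S=-\tfrac3{64}\sigma^2D,\qquad \partial_{\nu_3}S=-\tfrac14m_+t\sigma\hat b .$$
The corresponding derivatives of $\kappa$ are $(-\frac34,*,*)$, $(0,0,-\frac34)$, and $(0,2,0)$. They are linearly independent. Consequently the affine system $\kappa=0$, imposed at $\theta=\mu$ and $\chi=0$, has a solution $\nu(\mu)=O(\mu)$.

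*The estimate.* At an actual state,
$$\chi=\frac{\theta-\mu}{\theta(1-\mu)+\mu(1-\theta)} .$$
For $\theta\le\frac12$ this gives $|\nu_2\chi|\le C|\theta-\mu|$, and therefore $|\kappa|\le C|\theta-\mu|$. The absolute value of the first term of (17) is then at most
$$\frac{(\theta-\mu)^2}\theta\hat a^2+C\theta(\eta^2+\hat b^2+\hat a^4).$$
By (18), the left side of (16) is at least
$$(c-C\theta)(\hat a^4+\eta^2)+\Big(\frac3{4\theta}-C\Big)\hat b^2 ,$$
which is nonnegative for small $\theta$. ∎

**Proposition 4.7 (Second storage function).** *There is an absolute constant $\mu_0>0$ such that, for $\mu\le\mu_0$ and $\nu=\nu(\mu)$, every step from a reachable state satisfies $Q\ge\frac14Pb^2$.*

*Proof.* Let $N=\max\{|e|,|e'|\}=|a|+|b|$, and let $K$ be a large constant.

*Case 1: $N\ge Kw$.* The case $N=0$ is trivial. Below, $o(1)$ denotes quantities that tend to zero uniformly as $K\to\infty$ and $\mu\to0$. By (8) and Lemma 4.3, the numbers $w,w',y,y'$ are all $o(1)N$. Also $w'\ge\sqrt\beta\,w$.

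Changing $w$ before $y$ in (13) gives
$$R=k\int_w^{w'}\partial_wZ(r,y)\,dr-(P-P')(ye'+\mu e'^2)-k\alpha'\big[s'^2-(w'^2-y^2)^2\big]+\Gamma'-\Gamma .$$
Let $\omega$ be the maximum of $\theta(r)P(r)$ for $r$ between $w$ and $w'$. By (8), (9), and (11), the integral term is at least $-(\frac3{16}+o(1))\omega N^2$. (When $w'<w$, it is only $O(\omega w^2)$.) The last three terms are $O(\omega w'N)$, since $k(y'^2-y^2)=(y+y')e'$. Hence
$$R\ge-\tfrac3{16}\omega N^2-o(1)\big(\omega+|P-P'|\big)N^2. \tag{19}$$
For $\mu\le\frac18$, formula (12) also gives
$$Q-\tfrac14Pb^2\ge\tfrac34(\theta a^2+Pb^2)+R. \tag{20}$$

If $w'\le3w$, then $\omega\le3\theta P$ and $|P-P'|=O(\theta P)$. Cauchy–Schwarz gives $\theta a^2+Pb^2\ge\theta PN^2$. The right side of (20) is thus at least $(\frac34-\frac9{16}-o(1))\theta PN^2$.

If $w'>3w$, then $\delta g'^2\ge8w^2\ge8\delta g^2$. It follows that $|e|\le0.36|e'|$, so $a^2,b^2\ge N^2/10$. Since $\omega\le\frac14$, the right side of (20) is at least $(\frac3{40}-\frac3{64}-o(1))N^2$.

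Both bounds are nonnegative for large $K$ and small $\mu$. Fix such a $K$.

*Case 2: $N<Kw$.* Lemma 4.4 gives
$$\hat R=\hat R_0+O(\mu)(\sigma^2+\hat a^2+\hat b^2).$$
From (9) and $2|\lambda\hat a\hat b|\le\frac\theta4\hat a^2+\frac{4\lambda^2}\theta\hat b^2$, we obtain
$$-\lambda(\hat a+\hat b)^2\ge-\Big(\lambda+\frac\theta4\Big)\hat a^2-\frac2{3\theta}\hat b^2 .$$
Moreover $1/P\ge\frac34+2\theta$, so
$$\frac{(\theta-\mu)^2}{\theta P}\ge\Big(\frac34+2\theta\Big)(\theta-2\mu).$$
The left side of (16) is therefore at least
$$\mathcal F+\tfrac1{12}\hat b^2-C\mu(\sigma^2+\hat a^2+\hat b^2).$$

By Lemma 4.6 we may assume $\max\{\theta,|\sigma|,|\hat a|,|\hat b|\}\ge r_0$. On this set,
$$\mathcal F+\tfrac1{12}\hat b^2\ge c(\sigma^2+\hat a^2+\hat b^2).$$
Indeed, if $\theta$ and $|\sigma|$ are much smaller than $r_0$, then $\max\{|\hat a|,|\hat b|\}\ge r_0$ and the terms in $\hat a^2$ and $\hat b^2$ dominate. For the remaining $(\theta,\sigma)$, the bound follows from Lemma 4.5 and compactness. Thus (16) holds for small $\mu$. ∎

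**Theorem 4.8 (Global convergence to period two).** *There is an absolute constant $\beta_0<1$ with the following property. Let $d\ge1$ and $A=A^\top\succ0$, and assume either*

1. *$\beta_0\le\beta<1$ and $h<h_{**}$, or*
2. *$0.54\le\beta<1$ and $h<\sqrt{h_*h_{**}}$.*

*Then $(-1)^nx_n$ and $v_n$ converge along every orbit of (1). In particular, every orbit converges to the origin or to a single period-two orbit.*

*Proof.* The second case follows from Proposition 4.2. For the first, take $\beta_0=(1-\mu_0)/(1+\mu_0)$ and use (10). By Proposition 4.7, the left side of (4) is at least
$$(\rho^{-1}-\rho_{**}^{-1})a^2+\tfrac14Pb^2 .$$
Since $e'=a+b$, this proves (4) on bounded sets. Next,
$$\Big|f(w)-\tfrac12Ps-f(y)\Big|=\frac12\Big|\int_{|y|}^wP(r)^2(r^2-y^2)\,dr\Big|\le|s|^{3/2}.$$
Because $|s|\le w^2$, we have $\alpha s^2=O(|s|^{3/2})$. Also $\Gamma=O(|se|)$. Thus (5) holds with $j=2$, and Theorem 4.1 applies. ∎

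## 5. Invariant circles above the second threshold

In this section $\beta\in(0,1)$ is arbitrary, and $p=P(w_*)=2\beta/(1+\beta)$, so that $\rho_{**}=p^{-2}$. We prescribe a fixed point of (2) and choose the Hessian so that it undergoes a Neimark–Sacker bifurcation.

We use the following form of the bifurcation theorem [15, Chapters 4 and 5]. Suppose that, in a smooth one-parameter family of maps, a simple pair of multipliers of a fixed point crosses the unit circle with nonzero radial speed at $\zeta,\bar\zeta$. Suppose that $\zeta^j\ne1$ for $1\le j\le4$, and that the other multipliers lie in the open unit disk. At the crossing, the map on the center manifold has the normal form
$$z\mapsto\zeta z(1+c_1|z|^2)+O(|z|^4). \tag{21}$$
If $\operatorname{Re}c_1\ne0$, an invariant circle bifurcates from the fixed point. It is attracting if $\operatorname{Re}c_1<0$.

### 5.1 A family of Hessians

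Let $\bar w$ have positive entries, and put $P_i=P(\bar w_i)$ and $H=2M^{-1}-\operatorname{diag}(P_i^2)$. The point $g=w=\bar w$ is fixed by (2) exactly when $H\bar w=\theta(\bar w)^2$. The map is analytic nearby, and all nearby points correspond to states of (1).

**Lemma 5.1 (Multipliers).** *Let $\zeta$ be a multiplier of this fixed point, and normalize the $g$-component $\gamma$ of an eigenvector by $|\gamma|=1$. Put*
$$m_0=2\gamma^*M^{-1}\gamma,\qquad m_1=\sum_iP_i|\gamma_i|^2,\qquad m_2=\sum_iP_i^2|\gamma_i|^2 .$$
*Then*
$$m_0(1+\zeta)(\zeta-\beta)-2m_1(\zeta-\beta)+2\delta(m_1-m_2)\zeta=0. \tag{22}$$
*If $m_0>m_2$ and $m_0>pm_1$, then $|\zeta|<1$.*

*Proof.* An eigenvector $(\gamma,\omega)$ satisfies
$$(1+\zeta)M^{-1}\gamma=P\gamma-\theta P\omega,\qquad(\zeta-\beta)\omega=\delta\zeta\gamma ,$$
so $\gamma\neq0$. Eliminating $\omega$ and pairing with $\gamma$ gives (22). This real quadratic equals $2\delta(m_0-m_2)$ at $\zeta=1$ and is positive at $\zeta=-1$. The product of its roots is $\beta(2m_1/m_0-1)$, which is less than one exactly when $m_0>pm_1$. Under the stated assumptions, both roots therefore lie in the open unit disk. ∎

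For $d=3$, take
$$\bar w=(r,r,w_*/2),\qquad b=\theta(\bar w)^2,\qquad \xi=(1,-1,0),\qquad\iota=(1,1,0),\qquad\eta=(b_3,b_3,-2b_1).$$
Given $J>0$, define the symmetric matrix $M$ by
$$M\xi=2\rho\,\xi,\qquad \big(H|_{\xi^\perp}\big)^{-1}=\frac{\bar w\bar w^\top}{b^\top\bar w}+J\eta\eta^\top. \tag{23}$$
For $d=2$, delete the third coordinates and the term containing $J$. Since $\eta^\top b=0$, the point $g=w=\bar w$ is fixed. Moreover $H$ is positive definite on $\xi^\perp$, so $M\succ0$.

The linearization splits along $\xi$ and $\xi^\perp$. At $(\rho,r)=(\rho_{**},w_*)$, all $P_i\ge p$. Hence the eigenvalues of $M$ on $\xi^\perp$ are less than $2\rho$, and Lemma 5.1 places the corresponding multipliers in the open unit disk. Both facts persist for nearby $(\rho,r)$. In particular, $\lambda_{\max}(M)=2\rho$.

Along $\xi$, the characteristic equation is (22) with $m_0=1/\rho$, $m_1=P(r)$, and $m_2=P(r)^2$. The product of its roots is $\beta(2\rho P(r)-1)$. As $r$ varies, this product passes through one with nonzero derivative at $P(r)=1/(p\rho)$. For $\rho>\rho_{**}$, the roots there are $\exp(\pm i\varphi)$, where
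$$\cos\varphi=1-\delta\Big(1-\frac{\rho_{**}}\rho\Big). \tag{24}$$
As $\rho\downarrow\rho_{**}$, we have $\varphi\downarrow0$, and both $\rho-\rho_{**}$ and $r-w_*$ are $O(\varphi^2)$.

### 5.2 The bifurcating circles

Define $\Lambda(g)=\tau(w_*-g)P(g)^2$. At $r=w_*$, set
$$K_0=\tfrac12\iota^\top H^{-1}\iota,\qquad K_1=\tfrac12\Lambda(w_*/2)\,(H^{-1}\iota)_3^2,$$
where the inverse is taken on $\xi^\perp$. For $d=2$, set $K_1=0$.

**Lemma 5.2 (First Lyapunov coefficient).** *For fixed $\beta$ and $J$, the coefficient in (21) at this crossing satisfies*
$$\lim_{\rho\downarrow\rho_{**}}\operatorname{Re}c_1=\beta p(1+K_0p^2)-4\delta p^4K_1 .$$

*Proof.* We work with polynomials in $z,\bar z$ modulo degree four. Parameterize the center manifold so that
$$g=\bar w+X\xi+\gamma_2+\gamma_3,\qquad X=z+\bar z,$$
with $\gamma_j$ homogeneous of degree $j$. Let $\mathsf S$ denote composition with (21). The invariance equations are
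$$2M^{-1}g=2(1+\mathsf S)^{-1}\big(P(w)g\big),\qquad w^2=\delta(1-\beta\mathsf S^{-1})^{-1}g^2. \tag{25}$$

The coefficient $c_1$ enters only through the action of $\mathsf S$ on linear terms. After eliminating $w$, the linear part of (25) along $\xi$, written as left side minus right side, has symbol
$$\Delta(\zeta)=\frac{\zeta^2-2\zeta\cos\varphi+1}{\rho(1+\zeta)(\zeta-\beta)} .$$
It vanishes at $\zeta=\exp(i\varphi)$, so $\gamma_3$ drops out of the $z^2\bar z$ equation along $\xi$. That equation reads $c_1\zeta\,d\Delta/d\zeta=\mathcal N$, where $\mathcal N$ is the contribution of the nonlinear terms on the right. Since $(1+\beta)/(2\delta)=\tau/p$, we get
$$c_1=\frac{\delta}{ip^2\varphi}\Big(1+\frac{i\tau\varphi}p+O(\varphi^2)\Big)\mathcal N. \tag{26}$$

To compute $\mathcal N$, we may replace $\mathsf S$ by $\exp\partial$, where $\partial=i\varphi(z\partial_z-\bar z\partial_{\bar z})$ is a derivation. The following identities hold coefficientwise up to $O(\varphi^2)$. Equation (25) gives $w=g-\tau\partial g$, and then
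$$2M^{-1}g=\theta(g)-\Lambda(g)\,\partial g .$$
In either of the first two coordinates, with deviation $\gamma$ from $\bar w_i$, the nonlinear terms on the right are
$$-p^3\gamma^2+p^4\gamma^3+\tau p^2\gamma\,\partial\gamma-2\tau p^3\gamma^2\partial\gamma. \tag{27}$$
The third coordinate has no nonlinear terms of degree less than four.

The quadratic forcing is symmetric in the first two coordinates, and there is no quadratic resonance. Hence $\gamma_2\in\xi^\perp$ exactly. It solves
$$\big(H+\operatorname{diag}(\Lambda(\bar w))\,\partial\big)\gamma_2=(-p^3X^2+\tau p^2X\partial X)\,\iota .$$
Here $H$ remains invertible on $\xi^\perp$ as $\varphi\to0$, and $\Lambda(r)=O(\varphi^2)$. The first coordinate of $\gamma_2$ is therefore
$$Y=(K_0-K_1\partial)(-p^3X^2+\tau p^2X\partial X),$$
so that
$$XY=-K_0p^3X^3+\tfrac13(K_0\tau p^2+2K_1p^3)\,\partial(X^3).$$
By (27), the cubic nonlinear term along $\xi$ is
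$$-2p^3XY+p^4X^3+\tau p^2\partial(XY)-\tfrac23\tau p^3\partial(X^3)=N_0X^3+N_1\partial(X^3),$$
where
$$N_0=p^4+2K_0p^6,\qquad N_1=-\tfrac13\big(2\tau p^3+5K_0\tau p^5+4K_1p^6\big).$$
Thus $\mathcal N=3(N_0+i\varphi N_1)+O(\varphi^2)$. By (26), $\operatorname{Re}c_1$ tends to $3\delta p^{-2}(N_1+\tau N_0/p)$, which is the stated value. ∎

Following [1], a *period-two invariant circle* is a pair of disjoint circles exchanged by (1).

**Theorem 5.3 (Sharpness).** *Fix $\beta\in(0,1)$. For every $\rho>\rho_{**}$ sufficiently close to $\rho_{**}$, there are positive-definite Hessians with $h/h_*=\rho$ for which (1) has*

1. *a period-two invariant circle in dimension two;*
2. *an attracting period-two invariant circle in dimension three.*

*In each dimension $d\ge4$, an attracting example exists for every $\rho>\rho_{**}$. No orbit on these circles converges to the origin or to a period-two orbit.*

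*Proof.* For $d=2$, the limit in Lemma 5.2 is positive. For $d=3$, formula (23) gives $K_0=O(J)$ and $(H^{-1}\iota)_3=-4Jb_1b_3+O(1)$. Since $\Lambda(w_*/2)>0$, the quantity $K_1$ grows like $J^2$. Fix $J$ so large that the limit is negative.

Now fix $\rho$ slightly above $\rho_{**}$. Then $\operatorname{Re}c_1$ has the sign of its limit, and (24) excludes the strong resonances. Varying $r$, which leaves $\lambda_{\max}(M)=2\rho$ unchanged, produces an invariant circle of (2). It is attracting when $d=3$.

Because $\pm1$ are not multipliers at the crossing, a small such circle contains no fixed point of the second iterate. No orbit on it can therefore converge to an orbit of period at most two. Undoing the alternating signs gives two disjoint circles exchanged by (1).

For $d\ge4$ and any $\rho>\rho_{**}$, take a three-dimensional example with a smaller value of $\rho$, and append the block $2\rho I_{d-3}$ to $M$. Each new coordinate has a fixed point with $P=1/\rho$. There $m_0=m_1=P$ and $m_2=P^2$, so it is attracting by Lemma 5.1. The product of the circle with these points is the required attracting circle. ∎

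## 6. Conclusion

For $\beta\ge\beta_0$, RMSProp on quadratics has two sharp thresholds that depend on the Hessian only through its largest eigenvalue. Below $h_*$, all orbits approach the minimizer. Between $h_*$ and $h_{**}$, period-two orbits are the only other possible limits. Beyond $h_{**}$, suitable Hessians have open sets of orbits attracted to invariant circles. Since $h_{**}/h_*=1+(1-\beta)+O((1-\beta)^2)$, a longer memory shortens the interval on which period-two behavior is guaranteed.

We have not determined $\beta_0$, nor what happens at $h=h_{**}$. For any $\beta$ with $0.54\le\beta<\beta_0$, our results place the second threshold only between $\sqrt{h_*h_{**}}$ and $h_{**}$. The storage inequality involves a fixed number of scalar variables, so a computer-assisted version of Proposition 4.7 may give an explicit value of $\beta_0$.

## Appendix A. Proof of the convergence criterion

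We use the Łojasiewicz gradient inequality (see [14]). It states that if $F$ is real analytic near $y_*$, then there are $\kappa\in(0,1)$ and $C$ such that $|F(y)-F(y_*)|^\kappa\le C|\nabla F(y)|$ near $y_*$.

*Proof of Theorem 4.1.* Take an orbit of (2), set $y_0=0$ and $e_0=g_0$, and define $y_n,e_n$ coordinatewise by (3). Each coordinate is a sequence of reachable states, and all are bounded by Theorem 3.1.

*(i) An increasing energy.* Using $u_n=M^{-1}(y_n+y_{n+1}+e_n+e_{n+1})$ and $e_{n+1}=k(y_{n+1}-y_n)$, we find
$$u_n^\top e_{n+1}=k\big(\|y_{n+1}\|_M^2-\|y_n\|_M^2\big)+\tfrac12\big(\|e_{n+1}\|_M^2-\|e_n\|_M^2\big)+\tfrac12\|e_n+e_{n+1}\|_M^2 .$$
The last term is at least $|e_n+e_{n+1}|^2/(4\rho)$. Define
$$\mathcal E_n=\sum_iV(w_{n,i},y_{n,i},e_{n,i})-k\|y_n\|_M^2-\tfrac12\|e_n\|_M^2 .$$
Summing (4) over the coordinates gives $\mathcal E_{n+1}-\mathcal E_n\ge c|e_{n+1}|^2$. By (5), $\mathcal E_n$ is bounded, so it has a limit $\mathcal E_\infty$.

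*(ii) The memory.* On bounded sets, (3) gives $s'=\beta s+O(|e'|)$. If $k=\tau$, then $s'=\beta s+e'^2/\tau$. In either case of the theorem, $m_n=\sum_i|s_{n,i}|^j$ satisfies
$$m_{n+1}\le\beta m_n+C|e_{n+1}|^2 .$$
Put $r_n^2=|e_n|^2+|e_{n+1}|^2+m_n$. Summation gives
$$T_n:=\sum_{l\ge n}r_l^2\le C\big(r_n^2+\mathcal E_\infty-\mathcal E_n\big). \tag{28}$$
In particular, $r_n\to0$.

*(iii) Comparison with $\Psi$.* By (5),
$$\mathcal E_n=k\Psi(y_n)+O(r_n^{3/2}).$$
Equation (2) gives $2M^{-1}y_n=P(w_n)y_n+O(r_n)$. Since $|(P(|y|)-P(w))y|\le|s|$ in each coordinate,
$$\nabla\Psi(y_n)=P(|y_n|)y_n-2M^{-1}y_n=O(r_n).$$

*(iv) Finite length.* The function $\Psi$ is $C^1$. On each closed orthant it agrees, together with its gradient, with a function analytic near that orthant. It therefore satisfies the Łojasiewicz inequality near every point.

On the compact set of limit points of $(y_n)$, we have $k\Psi=\mathcal E_\infty$. A finite cover of this set yields $\kappa\in[\frac23,1)$ such that
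$$|\mathcal E_\infty-k\Psi(y_n)|^\kappa\le Cr_n$$
for all large $n$. By (28), $T_n^\kappa\le Cr_n$. If $T_n=0$, the sequence $(y_n)$ is eventually constant. Otherwise,
$$r_n\le C\,\frac{T_n-T_{n+1}}{T_n^\kappa}\le\frac C{1-\kappa}\big(T_n^{1-\kappa}-T_{n+1}^{1-\kappa}\big),$$
so $\sum_nr_n<\infty$. Because $|y_{n+1}-y_n|\le r_n/k$, the sequence $y_n$ has a limit $\bar y$. Finally, $e_n\to0$ and $s_n\to0$, so $(g_n,w_n)\to(\bar y,|\bar y|)$. ∎
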